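# Short Proofs for Bayes Methods in On-Line Boolean Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Helmbold, and Panizza derived from a beta prior a prediction algorithm that needs no tuning and has an asymptotically optimal mistake bound. We give a short, self-contained proof of this result. A single identity, the ratio of two consecutive binomial terms, compares the upper and lower bounds for all values of the parameters at once and yields a uniform rate of convergence. The same identity gives their explicit mistake bound, whose original proof relied on numerical verification. Finally, we prove their main theorem for the absolute loss with one supporting-line inequality in place of the analysis of a game.

**Key Words.** Boolean prediction, Expert advice, Mistake bounds, Covering codes.

## 1. Introduction

A learner must guess the bits of an arbitrary sequence, one at a time, after hearing the advice of $N$ experts. If some expert errs at most $k$ times, how many mistakes must the learner make? When $k$ is known, the question is answered asymptotically by a tuned version of the Weighted Majority algorithm [7], [8] and by the Binomial Weighting (BW) algorithm of Cesa-Bianchi et al. [2]. The mistake bound of BW is

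$$G(N,k)=\max\left\{q\in\mathbb N:\ 2^q\le N\binom{q}{\le k}\right\}.$$

Cesa-Bianchi, Helmbold, and Panizza [3] introduced the Bayesian Binomial Weighting (BBW) algorithms, which do not need to know $k$. With the uniform prior on the noise rate, the mistake bound of BBW is

$$F(N,k)=\max\left\{q\in\mathbb N:\ 2^q\le N(q+1)\binom{q}{k}\right\}.$$

Their central result is that this adaptivity is asymptotically free: if $N\ge2$ and either $N$ or $k$ tends to infinity, then $F$ and $G$ are both equivalent to a lower bound valid for every deterministic algorithm.

The optimality statement is Theorem 4.3 of [3], and its proof is omitted there. The reader is asked to take the lower bound from Theorem 3 of [2] and to adapt to $F$ the proof of Theorem 4 of [2], which compares that lower bound with $G$ in the limit. We know of no other proof. The difficulty lies in the comparison, since the bounds are defined implicitly and $k$ may be much smaller than, comparable to, or much larger than $\log N$.

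We avoid estimating the bounds at all. Let $m$ be the largest dimension of a Boolean cube that $N$ Hamming balls of radius $k$ can cover. An adversary can force $m$ mistakes. The quantity $(q+1)\binom qk2^{-q}$ falls by at most a polynomial factor between $q=m+1$ and $q=F$, and the ratio of its consecutive values shows that this leaves room for only $O(\sqrt{F\log F})$ steps. No entropy estimate, Stirling approximation, or distinction between growth regimes is needed.

The other ingredients are known. The halving of the total weight and the use of two opposite experts are found in Littlestone and Warmuth [7]. Lower bounds from random experts appear in [2]. The random covering estimate is standard in coding theory (see Delsarte and Piret [5], as quoted in Theorem 5 of [4]). The nearest relative of our comparison is in Section 9.2 of Filmus et al. [6], where the decay of the binomial tail beyond $G$ is used to bound the loss of randomized algorithms.

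We also reprove the two remaining long arguments of [3]. Theorem 4.4 of [3] puts the bound for BBW in closed form. Its proof is a sketch that uses a numerical check for $k\le1000$ and fifth-order approximations for larger $k$. Theorem 5.2 of [3], the main result on the absolute loss, is obtained there by determining an optimal adversary through three claims and a corollary. We prove both with their original constants. None of our proofs relies on a result from the literature.

Section 2 defines the algorithms, Section 3 treats BBW, and Section 4 treats the absolute loss.

*Notation.* We write $\log$ for the logarithm to base 2 and $\ln$ for the logarithm to base $e$. We set $\mathbb N=\{0,1,\dots\}$, $\binom q{\le k}=\sum_{j=0}^k\binom qj$, and $[x]_0^1=\min\{1,\max\{x,0\}\}$. The first $t$ bits of a sequence $\boldsymbol y$ are denoted by $\boldsymbol y^t$. For positive sequences, $\langle a_i\rangle\sim\langle b_i\rangle$ means $a_i/b_i\to1$.

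## 2. The Experts Setting and the Algorithms

Experts $E_1,\dots,E_N$ and deterministic predictors are functions from $\{0,1\}^*$ to $\{0,1\}$, mapping $\boldsymbol y^{t-1}$ to a guess for $y_t$. Let $M_A(\boldsymbol y)$ be the number of mistakes of predictor $A$ on $\boldsymbol y$, and let $M_{\rm best}(\boldsymbol y)$ be the least number of mistakes of an expert. The quantity $\widehat M_{\rm best}(\boldsymbol y)$ is defined in the same way, but counts only trials on which the master algorithm also errs. Thus $\widehat M_{\rm best}(\boldsymbol y)\le M_{\rm best}(\boldsymbol y)$.

The master algorithms of [3] use a *noise model*, a function $\eta(r,s)$ with values in $(0,1)$. Each expert $E_i$ has a weight $w_i$, initially 1. Suppose the weights have been updated on $r$ trials so far, and $E_i$ erred on $s$ of these. Then $E_i$ gives the share $(1-\eta(r,s))w_i$ to the bit it advises and the share $\eta(r,s)w_i$ to the other bit. Let $p_t(y)$ be the fraction of the total weight given to bit $y$ on trial $t$. An *update* replaces each weight by the share it gave to the true bit $y_t$. We study two masters.

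- CBAY predicts 1 if $p_t(1)\ge\frac12$ and 0 otherwise. It updates only after a mistake.
- LIN predicts the real number $\hat y_t=\varphi(p_t(1))$, where $\varphi(x)=\left[\frac12+\frac{x-1/2}{\ln2}\right]_0^1$. It updates after every trial.

In [3] the prediction of LIN is divided by $\varphi(p_t(0))+\varphi(p_t(1))$, which equals 1.

The total weight starts at $N$, and an update on trial $t$ multiplies it by $p_t(y_t)$. Hence, if $T$ is the set of trials with an update, the final weights satisfy

$$w_i\le N\prod_{t\in T}p_t(y_t)\qquad(1\le i\le N).\tag{1}$$

## 3. Bayesian Binomial Weighting

### 3.1. The Mistake Bound

BBW with parameters $a,b$ is CBAY with the noise model $\eta(r,s)=(s+a)/(r+a+b)$. We begin with Theorem 4.2 of [3]. Its proof is the original halving argument with shorter bookkeeping.

**THEOREM 3.1.** *Let $a,b$ be positive integers, let $\boldsymbol y\in\{0,1\}^*$, and let $k^*=\widehat M_{\rm best}(\boldsymbol y)$. The number $q$ of mistakes of BBW on $\boldsymbol y$ satisfies*

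$$q\le\log N+\log\binom{q+a+b-2}{k^*+a-1}+\log\left(1+\frac q{a+b-1}\right)-\log\binom{a+b-2}{a-1}.$$

*In particular, it is at most the largest integer satisfying this inequality.*

PROOF. Put $D(r,s)=(r+a+b-1)\binom{r+a+b-2}{s+a-1}$. Then

$$\eta(r,s)=\frac{D(r,s)}{D(r+1,s+1)},\qquad 1-\eta(r,s)=\frac{D(r,s)}{D(r+1,s)}.$$

The update factors telescope, so some expert ends with weight $D(0,0)/D(q,k^*)$. Each mistake has $p_t(y_t)\le\frac12$, so by (1) this weight is at most $N2^{-q}$. Take logarithms. □

For the rest of the section we take $a=b=1$. Given $N\ge1$ and $k\in\mathbb N$, define

$$f(q)=(q+1)\binom qk2^{-q},$$

so that $F=F(N,k)$ is the largest $q$ with $Nf(q)\ge1$. Since $\binom{2k+1}k$ is a largest one among $2k+2$ coefficients with sum $2^{2k+1}$, we have $f(2k+1)\ge1$. Hence $F\ge2k+1$.

**COROLLARY 3.1.** *If $\widehat M_{\rm best}(\boldsymbol y)\le k$, then BBW with $a=b=1$ makes at most $F(N,k)$ mistakes on $\boldsymbol y$.*

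PROOF. We may assume that the number $q$ of mistakes exceeds $2k+1$. Then $\binom q{k^*}\le\binom qk$, and Theorem 3.1 gives $Nf(q)\ge1$. □

Our estimates of $F$ come from the identity

$$\frac{f(q-1)}{f(q)}=\frac{2(q-k)}{q+1}=1+\frac{q-2k-1}{q+1}\qquad(q>k).\tag{2}$$

### 3.2. Asymptotic Optimality

The next result is Theorem 4.3 of [3], strengthened by the rate in (3).

**THEOREM 3.2.** *For all $N\ge2$ and $k\in\mathbb N$ there are a positive integer $m=m(N,k)$ and a set of $N$ experts with the following properties.*

1. *For every deterministic predictor $A$ there is a sequence $\boldsymbol y$ with $\widehat M_{\rm best}(\boldsymbol y)\le M_{\rm best}(\boldsymbol y)\le k$ and $M_A(\boldsymbol y)\ge m$.*
2. *The numbers $F=F(N,k)$ and $G=G(N,k)$ satisfy*

$$\max\{2k+1,\lfloor\log N\rfloor\}\le m\le G\le F\le m+1+2\sqrt{(F+1)\log(F+1)}.\tag{3}$$

*Consequently, if $N_i\ge2$ and either $k_i\to\infty$ or $N_i\to\infty$, then*

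$$\langle F(N_i,k_i)\rangle\sim\langle G(N_i,k_i)\rangle\sim\langle m(N_i,k_i)\rangle.$$

PROOF. Call $n$ *coverable* if there are $N$ centers in $\{0,1\}^n$, not necessarily distinct, such that every word of length $n$ is within Hamming distance $k$ of a center. Counting words shows that every coverable $n$ is at most $G$. Let $m$ be the largest coverable integer.

Fix centers for length $m$, and let $E_j$ predict the bits of the $j$th center on the first $m$ trials. To make the experts distinct, let $E_j$ afterwards predict 1 only on trial $m+j$. Given $A$, put $y_t=1-A(\boldsymbol y^{t-1})$ for $1\le t\le m$. Then $A$ errs $m$ times and some expert errs at most $k$ times. This proves part 1.

The two constant words show that $2k+1$ is coverable. Taking all words as centers shows that $\lfloor\log N\rfloor$ is coverable. Since $G\ge m>2k$, we have $\binom G{\le k}\le(G+1)\binom Gk$, and so $G\le F$.

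For the last inequality in (3), put $n=m+1$ and $d=F-n$. We may assume $d>0$. Choose $N$ centers in $\{0,1\}^n$ independently and uniformly. The expected number of uncovered words is at most $2^n\exp\left(-N\binom nk2^{-n}\right)$. It is also at least 1, because $n$ is not coverable. Thus $N\binom nk2^{-n}\le n$, and so $Nf(n)\le(F+1)^2$. Now use $Nf(F)\ge1$, identity (2) at $q=n+j>2k+1+j$, and the inequality $1+x\ge2^x$ on $[0,1]$:

$$(F+1)^2\ \ge\ \frac{f(n)}{f(F)}\ \ge\ \prod_{j=1}^d\left(1+\frac j{F+1}\right)\ \ge\ 2^{\,d^2/(2(F+1))}.$$

Hence $d\le2\sqrt{(F+1)\log(F+1)}$, which completes (3).

Finally, if $k_i\to\infty$ or $N_i\to\infty$, then $F\to\infty$ by (3). Dividing (3) by $F$ gives $m/F\to1$ and $G/F\to1$. □

### 3.3. An Explicit Bound

Telescoping (2) from $2k+1$ to $F$ gives a bound in closed form. By Corollary 3.1 with $k=M_{\rm best}(\boldsymbol y)$, inequality (5) below yields Theorem 4.4 of [3].

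**THEOREM 3.3.** *Let $N\ge1$, $k\in\mathbb N$, and $K=k+1$. Then*

$$F(N,k)\le2k+1+\log(NK)+\sqrt{3K\log(NK)}.\tag{4}$$

*If $k\ge1$, then also*

$$F(N,k)\le2k+3\sqrt{k\ln N}+3k^{2/3}+\log N+3.\tag{5}$$

PROOF. Write $F=2k+1+d$ and put $u_j=\log\frac{2K+j}{K+j}\in(0,1)$ for $1\le j\le d$. Then $d=S+U$, where $S=\sum_j(1-u_j)$ and $U=\sum_ju_j$.

At $q=2k+1+j$, the logarithm of the ratio (2) is $1-u_j$. Also $f(2k+1)\le K$, since $\binom{2k+1}k\le2^{2k}$. Therefore

$$S=\log\frac{f(2k+1)}{f(F)}\le\log(NK).$$

On $[0,\frac13]$ the convex function $\log\frac{1+x}{1-x}$ lies below its chord $3x$. At $x=K/(3K+2j)$ this gives $u_j\le3K/(3K+2j)$, that is, $2ju_j\le3K(1-u_j)$. Hence

$$U^2\le\sum_j2u_j(u_1+\dots+u_j)\le\sum_j2ju_j\le3KS,$$

and (4) follows.

Now let $k\ge1$. The square root in (4) is at most $\sqrt{3K\log N}+\sqrt{3K\log K}$. The first of these terms is at most $3\sqrt{k\ln N}$, because $K\le2k$ and $\log N\le\frac32\ln N$. Applying $\log x\le x/(e\ln2)\le\frac8{15}x$ to $x=K^{2/3}$ and to $x=K^{1/3}$ gives

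$$\log K+\sqrt{3K\log K}\le\left(0.8+\sqrt{4.8}\right)K^{2/3}\le3K^{2/3}\le3k^{2/3}+2.$$

The last step holds because $3x^{2/3}$ has derivative at most 2 for $x\ge1$. Substituting these estimates in (4) gives (5). □

The proof also shows that the term $3k^{2/3}$ can be replaced by $O(\sqrt{k\log(k+1)})$ without changing the prior.

## 4. Bounds for the Absolute Loss

The loss of LIN on $\boldsymbol y^\ell$ is $L_{\rm LIN}(\boldsymbol y^\ell)=\sum_{t=1}^\ell|\hat y_t-y_t|$. Since $\varphi(x)+\varphi(1-x)=1$, the loss on trial $t$ equals $[g(p_t(y_t))]_0^1$, where

$$g(x)=\frac{\ln2+1-2x}{2\ln2}.$$

The following is Theorem 5.2 of [3]. We bound the loss on each trial by an affine function of $\log p_t(y_t)$, tangent to $g$ at a point $\rho$. The case $\rho=\frac12$ is the standard argument of Vovk [8] and Cesa-Bianchi et al. [1]. Letting $\rho$ vary gives the sharper bound for short sequences as well.

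**THEOREM 4.1.** *Run* LIN *with any noise model on $\boldsymbol y^\ell\in\{0,1\}^\ell$, $\ell\ge1$, and let $P=P_{\rm best}(\boldsymbol y^\ell)$ be the largest final weight. Then*

$$L_{\rm LIN}(\boldsymbol y^\ell)\le\begin{cases}\ell\cdot\left[\dfrac{\ln2+1-2\sqrt[\ell]{P/N}}{2\ln2}\right]_0^1&\text{if }\ \ell<\log(N/P),\\[3mm]\frac12\log(N/P)&\text{otherwise.}\end{cases}$$

PROOF. Fix $0<\rho\le\frac12$ and let $h(x)=g(\rho)+\rho\log(\rho/x)$ for $0<x\le1$. The inequality $\ln(x/\rho)\le x/\rho-1$ says that $h(x)\ge g(x)$. Moreover,

$$h(x)\ge h(1)=h(\tfrac12)-\rho\ge g(\tfrac12)-\rho=\tfrac12-\rho\ge0.$$

Thus $[g(x)]_0^1\le h(x)$. By (1) we have $\prod_tp_t(y_t)\ge P/N$, so summing over the trials gives

$$L_{\rm LIN}(\boldsymbol y^\ell)\le\ell\,g(\rho)+\rho\log\frac{\rho^\ell N}P.$$

For $\rho=\frac12$ the right-hand side is $\frac12\log(N/P)$. If $\ell<\log(N/P)$, we may take $\rho=\sqrt[\ell]{P/N}<\frac12$, and the right-hand side becomes $\ell\,g(\rho)$. Together with the trivial bound $L_{\rm LIN}(\boldsymbol y^\ell)\le\ell$, this gives the first case. □

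## 5. Conclusions

The asymptotic optimality of Bayesian Binomial Weighting follows from weight halving, a random covering, and the ratio (2). The comparison is uniform in $N$ and $k$: without knowing $k$, the algorithm is within $O(\sqrt{F\log F})$ mistakes of the best guarantee of any deterministic algorithm that does know $k$. We have not tried to optimize this gap. The same ratio gives the explicit bound of [3], and a supporting line gives its bound for the absolute loss. The question raised in [3] of whether the term $3k^{2/3}$ in the algorithm's mistake bound can be reduced to $O(\sqrt k)$ is not settled here.
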